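\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\title{Polynomial-Time Near-Optimal Strategies Exist\\ in Half-Blind Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a half-blind stochastic game a blind maximizer tries to stop the play in a final state, against a perfectly informed minimizer. Finite memory can be useless to the minimizer, and no algorithm approximates the value of these games. We prove that, nevertheless, in every half-blind game with rational transition probabilities and for every $\epsilon>0$, the minimizer has an $\epsilon$-optimal strategy whose $t$-th move is computed in time polynomial in $t$. No leaktight or ergodicity hypothesis is needed. The program depends on the game and on $\epsilon$, and in general it cannot be computed from them. We also show that blindness cannot be dropped: there is a game of value $1/2$, in which the maximizer receives one-bit signals, where every computable strategy of the minimizer can be beaten with probability arbitrarily close to $1$.
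\end{abstract}
\tableofcontents

\section{Introduction}

Stochastic games with partial observation model the control of systems whose state is hidden. A strategy in such a game stands for a controller, so it is useful only if some device can execute it. Finite memory is enough for almost-sure reachability~\cite{BGG}, and for near-optimal control of the long-run average when there is no opponent~\cite{CSZ}. Much less is known about near-optimal play against an opponent.

Kelmendi and Gimbert~\cite{KG} found a difficulty in an unexpected place. They study half-blind games, where the maximizer observes nothing and the minimizer observes everything. They construct a game of value $1/2$ in which every finite-memory strategy of the \emph{informed} player can be beaten with probability arbitrarily close to $1$. In the present paper we ask what device this player does need.

It is not clear that a Turing machine is enough. Good strategies are obtained from the value function, and the value cannot be approximated by any algorithm, even when the minimizer has no choices~\cite{CL,MHC}. A machine can solve longer and longer finite-horizon games, but it loses a little whenever it changes its plan, and nothing says that these losses have a finite sum.

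\textbf{Our results.} We show that in every half-blind game with rational probabilities, and for every $\epsilon>0$, the minimizer has an $\epsilon$-optimal strategy that runs in time polynomial in the number of turns played (Theorem~\ref{theo:main}). This is an existence theorem: the program contains a finite piece of advice about the game, and this is unavoidable (Theorem~\ref{theo:advice}).

A good strategy keeps the distribution of the state inside an invariant convex set. We prove that every invariant set is close to another one, \emph{exactly} invariant, that has a short description at every scale. The new set need not be computable either. But it is so simple that the minimizer can learn it while playing, at an arbitrarily small total cost.

The proof depends on blindness, and so does the result. If the maximizer receives one-bit signals, there is a game of value $1/2$ where no computable strategy of the minimizer guarantees anything below $1$ (Theorem~\ref{theo:signals}).

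\textbf{Comparison with previous work.} The positive results closest to ours restrict the game until a decision problem becomes solvable. This is the case for leaktight half-blind games~\cite{KG}, and for games with symmetric information that are ergodic~\cite{CLSZ1} or satisfy a Doeblin condition~\cite{CLSZ2}. Theorem~\ref{theo:main} holds in a class where approximation is undecidable. To our knowledge, even the existence of computable $\epsilon$-optimal strategies in this class was open.

Several ideas come from elsewhere. Lemma~\ref{lem:polygon} is a variant of the coin theorem for branching programs of bounded width~\cite{BV,St}, with a cutoff on probabilities in place of a bound on the length. Distorted expectations are those of Yaari's dual theory of choice~\cite{Ya}. The weights of Section~\ref{sec:learning} follow the entropic approach to metrical task systems on trees~\cite{CoL}. Theorem~\ref{theo:signals} uses the equality test of Freivalds~\cite{Fr} in the manner of Condon and Lipton~\cite{CL}, and the balancing gadget of~\cite{KG}. Games with computable rules and no computable winning strategy go back to Rabin~\cite{Ra}; his games are not finite-state.

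\textbf{Outline of the paper.} Section~\ref{sec:games} defines the games and reduces the main theorem to two statements, simplification and learning. Sections~\ref{sec:polygons} and~\ref{sec:distortions} build an operation that preserves invariant sets. Simplification is proved in Section~\ref{sec:simple} and learning in Section~\ref{sec:learning}. Section~\ref{sec:limits} contains the two negative results.

\section{Half-Blind Games and Polynomial-Time Strategies}
\label{sec:games}

We write $\Delta(X)$ for the distributions on a finite set $X$, and $\one_x$ for the unit vector at $x$.

A \emph{half-blind game}~\cite{KG} has finite sets of states $S_1,S_2$, finite sets of actions $A_1,A_2$, an initial state $s\in S_1$ and final states $F\subseteq S_1$. Its transition function $p$ maps $S_1\times A_1$ to $\Delta(S_2)$ and $S_2\times A_2$ to $\Delta(S_1)$. All transition probabilities in this paper are rational. In each turn the maximizer plays a letter of $A_1$ and then the minimizer plays an action of $A_2$.

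A strategy of the maximizer is a word $w\in A_1^*$. A strategy $\tau$ of the minimizer maps the whole history to a distribution on $A_2$. Put $S=S_1$ and $n=|S|$; we may assume $n\geq2$. Let $\mu^{w,\tau}\in\Delta(S)$ be the distribution of the state after $w$ has been played against $\tau$. Define
\[
\val(\tau)=\sup_{w}\mu^{w,\tau}(F),\qquad \val=\inf_\tau\val(\tau).
\]
This is the value of the game when the maximizer may draw his word at random~\cite{GRSVZ,KG}. The strategy $\tau$ is \emph{$\epsilon$-optimal} if $\val(\tau)\leq\val+\epsilon$. Ordinary reachability is the case where the play cannot leave the final states.

\begin{definition}
A \emph{rule} is a function $\alpha:S_2\to\Delta(A_2)$. A \emph{polynomial-time strategy} is a deterministic Turing machine that, given the letters $a_1\cdots a_t$ played so far, outputs in time polynomial in $t$ a rule with rational probabilities. The minimizer applies this rule to the current state in turn $t$.
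\end{definition}

\begin{theorem}\label{theo:main}
In every half-blind game with rational transition probabilities, and for every $\epsilon>0$, the minimizer has an $\epsilon$-optimal polynomial-time strategy.
\end{theorem}

The machine and the polynomial depend on the game and on $\epsilon$.

\subsection{Invariant Bodies}

A \emph{body} is a nonempty compact convex set $K\subseteq\Delta(S)$. Its support function is $c_K(h)=\max_{\mu\in K}\ip{\mu}{h}$. We write $d$ for the total variation distance, for the distance from a point to a body, and for the Hausdorff distance between bodies. By duality,
\[
d(\mu,K)=\max_{h\in[0,1]^S}\big(\ip{\mu}{h}-c_K(h)\big),\qquad
d(K,K')=\max_{h\in[0,1]^S}|c_K(h)-c_{K'}(h)|.
\]
A letter $a$ and a rule $\alpha$ give a stochastic $S\times S$ matrix $M_{a,\alpha}$, which is affine in $\alpha$. Multiplying two distributions by a stochastic matrix does not increase their distance.

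\begin{definition}
A body $K$ is \emph{$\gamma$-invariant} if for all $\mu\in K$ and $a\in A_1$ there is a rule $\alpha$ with $d(\mu M_{a,\alpha},K)\leq\gamma$. It is \emph{invariant} if it is $0$-invariant.
\end{definition}

Let $\Pre_a h$ be the coordinatewise minimum of the vectors $M_{a,\alpha}h$. One rule attains it in all coordinates, namely the rule that minimizes the expectation of $h$ in each state of $S_2$. The minimax theorem therefore gives
\[
\min_\alpha d(\mu M_{a,\alpha},K)=\max_{h\in[0,1]^S}\big(\ip{\mu}{\Pre_a h}-c_K(h)\big).
\]
This is convex and continuous in $\mu$, so it suffices to check $\gamma$-invariance on a set whose closed convex hull is $K$. Moreover $K$ is $\gamma$-invariant if and only if
\begin{equation}\label{eq:inv}
c_K(\Pre_a h)\leq c_K(h)+\gamma\qquad\text{for all }a\in A_1,\ h\in[0,1]^S.
\end{equation}
In particular $\gamma$-invariance is preserved by limits and by Minkowski averages $\sum_i p_iK_i$.

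\subsection{Simplification and Learning}

Theorem~\ref{theo:main} follows from the next two theorems. Until Section~\ref{sec:learning}, the constants hidden in $O(\cdot)$ depend only on $n$.

\begin{theorem}[Simplification]\label{theo:simple}
For each $n$ there are an integer $C$ and finite sets $\cN_k$ ($k\geq 2$) of rational polytopes in $\Delta(S)$, computable in time $2^{2^{O(k)}}$, such that $\ln|\cN_k|\leq C2^k/k^4$ and the following holds. For every invariant body $K$ of a half-blind game with $|S|=n$, and every $\epsilon>0$, there is an invariant body $K_\infty$ with $d(K,K_\infty)\leq\epsilon$ that lies within $C2^{-k}$ of a member of $\cN_k$, for all large enough $k$.
\end{theorem}

Call a body with this last property \emph{simple}.

\begin{theorem}[Learning]\label{theo:learn}
Let $K_\infty$ be a simple invariant body and $\epsilon>0$. There is a polynomial-time strategy $\tau$ such that $d(\mu^{w,\tau},K_\infty)\leq d(\one_s,K_\infty)+\epsilon$ for all words $w$.
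\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $\tau_0$ be any $\epsilon/4$-optimal strategy and let $K$ be the closed convex hull of the distributions $\mu^{w,\tau_0}$. Given $w$ and $a$, let $\alpha$ be the conditional law of the minimizer's action in the last turn of $wa$, given the state of $S_2$ in that turn. Then $\mu^{wa,\tau_0}=\mu^{w,\tau_0}M_{a,\alpha}$, so $K$ is invariant. It contains $\one_s$, and $\mu(F)\leq\val+\epsilon/4$ on $K$. Apply Theorems~\ref{theo:simple} and~\ref{theo:learn} with $\epsilon/4$. The resulting strategy keeps the distribution within $3\epsilon/4$ of $K$.
\end{proof}

\section{A Potential for Polygons}
\label{sec:polygons}

Against a blind player there is only one distribution at each turn, and it has boundedly many atoms. The lemma of this section exploits that fact.

An \emph{$N$-gon} on an interval is a continuous, concave, piecewise affine function with at most $N$ breakpoints. For a function $f\geq0$ on an interval, let $\|f\|_\lambda$ be the supremum of $\frac1\lambda\int_Jf$ over the subintervals $J$ of length at most $\lambda$. This quantity is monotone in $f$, and subadditive when the interval is cut into pieces.

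\begin{lemma}\label{lem:polygon}
Let $k\geq1$, $\lambda=2^{-k}$ and $A_N=2(360k)^N$. On every compact interval $I$ of length at most $1$ there is a real function $\Gamma$ of $N$-gons such that $\Gamma(0)=0$, $\Gamma(f+c)=\Gamma(f)+c$ for constants $c$, and
\[
f_0\leq f_1\implies \Gamma(f_1)-\Gamma(f_0)\geq \|f_1-f_0\|_\lambda/A_N.
\]
For fixed $N$, it is evaluated with $k^{O(1)}$ arithmetic operations and comparisons.
\end{lemma}

Such a function satisfies $\min f\leq\Gamma(f)\leq\max f$ and is $1$-Lipschitz for the supremum norm.

\begin{proof}
We proceed by induction on $N$. For $N=0$ take the average of the values at the two endpoints.

Let $N\geq1$ and $I=[0,3\ell]$. Cut $I$ into $[\ell,2\ell]$, the intervals $[2^{-i}\ell,2^{1-i}\ell]$ for $1\leq i\leq k$, the end piece $[0,2^{-k}\ell]$, and the mirror images of the last two kinds. For each of these $2k+3$ pieces $J$ we construct a function $\Gamma_J$ that has the first two properties and satisfies
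\[
f_0\leq f_1\implies\Gamma_J(f_1)-\Gamma_J(f_0)\geq\|(f_1-f_0)|_J\|_\lambda/(72A_{N-1}).
\]
Their average is then the required $\Gamma$. For an end piece, let $\Gamma_J(f)$ be the mean of $f$ on $J$.

Any other piece $J=[a,b]$, of length $r$, satisfies $[a-r,b+r]\subseteq I$. Put
\[
\beta(f)=f(a-r)+f(a)+f(b)+f(b+r).
\]
Let $L^-$ be the affine function that agrees with $f$ at $a-r$ and $a$, and $L^+$ the one that agrees with $f$ at $b$ and $b+r$. Let $\tilde f$ equal $L^-$ to the left of $J$, $f$ on $J$, and $L^+$ to the right. Then $\tilde f$ is an $N$-gon, because it breaks at $a$ only if $f$ breaks in $(a-r,a]$, and similarly at $b$.

Let $\kappa\geq0$ be the slope of $L^--L^+$, and let $z\in J$ be the point where the two lines meet (take $z=a$ if $\kappa=0$). When $\kappa>0$, the point $z$ is the average of the breakpoints of $\tilde f$, weighted by the drops of the slope. So the breakpoints are not all strictly on one side of $z$, and
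\[
f^{\pm}(y)=(\tilde f-L^\pm)(z\pm y),\qquad y\in[0,r],
\]
are $(N-1)$-gons. With $\Gamma'$ given by the induction hypothesis on $[0,r]$, define
\[
\Gamma_J(f)=\big(18\beta(f)+\Gamma'(f^+)+\Gamma'(f^-)\big)/72.
\]
Adding a constant to $f$ does not change $f^\pm$, so the first two properties hold.

Let $f_0\leq f_1$, index the objects above by $0$ and $1$, and put $e=\beta(f_1)-\beta(f_0)$. Extrapolation gives $|L_1^\pm-L_0^\pm|\leq3e$ on $[a-r,b+r]$. Since $L_1^-(z_1)=L_1^+(z_1)$,
\[
\kappa_0|z_1-z_0|=|(L_0^--L_0^+)(z_1)|\leq6e.
\]
The function $\tilde f_0-L_0^+$ is $\kappa_0$-Lipschitz. Hence, for $y\in[0,r]$ and $x=z_1+y$,
\[
f_1^+(y)-f_0^+(y)\geq(\tilde f_1-\tilde f_0)(x)-(L_1^+-L_0^+)(x)-6e.
\]
So $f_1^+(y)+9e-f_0^+(y)$ is at least $(f_1-f_0)(x)$ when $x\leq b$, and is nonnegative when $x>b$. The induction hypothesis gives
\[
\Gamma'(f_1^+)+9e-\Gamma'(f_0^+)\geq\|(f_1-f_0)|_{[z_1,b]}\|_\lambda/A_{N-1}.
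\]
Adding the symmetric inequality for $f^-$ and $[a,z_1]$ concludes the proof.
\end{proof}

\section{Distortions of Invariant Bodies}
\label{sec:distortions}

We now define an operation on bodies with two steps. The first thickens the body slightly. The second deforms it by a function that we are free to choose. The thickening leaves enough room for the deformation to preserve convexity and invariance.

Let $\Omega$ be the disjoint union of $S$ and $S\times S$, and let $N=|\Omega|$. We regard $\Delta(S)$ as a subset of $\Delta(\Omega)$. Fix $k\geq2$ and put
\[
\lambda=2^{-k},\qquad\eta=k^{-7},\qquad\delta=\frac{\eta}{24A_N},\qquad\chi(m)=\frac{m^2}{m+\lambda}.
\]
Note that $1/\delta=k^{O(1)}$, that $\chi$ is convex, and that $\chi(m)\leq m\min(1,m/\lambda)$.

\subsection{Thickening}

For distinct $i,j\in\Omega$ and $p\in[0,1]$, the \emph{elementary matrix} $E=E_{i,j,p}$ is the identity matrix with rows $i$ and $j$ both replaced by $p\one_i+(1-p)\one_j$. It pools the masses of $i$ and $j$ and divides them again. Every stochastic matrix on $S$ acts on $\Delta(S)$ as a product of elementary matrices: first divide the mass of each $x\in S$ among the points $(x,x')$, then pool each $(x,x')$ into $x'$.

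\begin{definition}[Move]
A \emph{move} replaces a pair $(\mu,\nu)\in\Delta(\Omega)^2$ by
\[
\big(\mu E+e(\one_i-\one_j),\ \nu E\big),
\]
where $E=E_{i,j,p}$ and $|e|\leq6\delta\, p(1-p)\,\chi(\mu_i+\mu_j)$.
\end{definition}

The next lemma says that the errors $e$ do not build up, however many moves are made.

\begin{lemma}\label{lem:tube}
There is a compact convex set $\cR\subseteq\Delta(\Omega)^2$ that contains all pairs $(\nu,\nu)$, is closed under moves, and on which $|\mu_i-\nu_i|\leq\eta\mu_i$ for all $i$.
\end{lemma}

\begin{proof}
For $h\in[0,1]^\Omega$ and $y\in[0,1]$ consider the Lorenz curve
\[
\Lambda_{\mu,h}(y)=\max\Big\{\ip{x}{h}\ \Big|\ 0\leq x\leq\mu,\ \textstyle\sum_lx_l=y\Big\}.
\]
It is an $N$-gon with values in $[0,\ip{\mu}{h}]$. With $\Gamma$ from Lemma~\ref{lem:polygon}, let $\cR_0$ be the compact set of pairs such that
\[
|\ip{\mu-\nu}{h}|\leq\eta\,\Gamma(\Lambda_{\mu,h})\qquad\text{for all }h\in[0,1]^\Omega.
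\]
Let $\cR$ be its convex hull. The pairs $(\nu,\nu)$ are in $\cR_0$. Taking $h=\one_i$ gives $|\mu_i-\nu_i|\leq\eta\mu_i$ on $\cR_0$, hence on $\cR$.

Let a move take $(\mu,\nu)\in\cR_0$ to $(\mu',\nu')$. Fix $h$, say with $h_i\geq h_j$, and put $m=\mu_i+\mu_j$ and $f=\Lambda_{\mu E,h}-\Lambda_{\mu,Eh}$. We have $f\geq0$, because $x\leq\mu$ implies $xE\leq\mu E$.

List $\Omega$ by decreasing value of $Eh$, with $i$ and $j$ adjacent. These two points occupy an interval $[y,y+m]$ on which $\Lambda_{\mu,Eh}$ is affine, so $f$ is concave there. Taking the earlier points and then $i$ shows that $\Lambda_{\mu E,h}(y+pm)\geq\Lambda_{\mu,Eh}(y)+pmh_i$. Thus $f(y+pm)\geq p(1-p)m(h_i-h_j)$. Integrate $f$ over a subinterval of $[y,y+m]$ that has length $\min(m,\lambda)$ and contains $y+pm$. By concavity,
\[
\|f\|_\lambda\geq\tfrac12p(1-p)\chi(m)(h_i-h_j).
\]
So the number $\xi=|e|(h_i-h_j)$ satisfies $2\xi\leq24\delta\|f\|_\lambda=\eta\|f\|_\lambda/A_N$. Moving a mass $|e|$ between $i$ and $j$ changes the Lorenz curve by at most $\xi$, hence $\Lambda_{\mu',h}+\xi\geq\Lambda_{\mu,Eh}+f$. By Lemma~\ref{lem:polygon},
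\begin{align*}
|\ip{\mu'-\nu'}{h}|&\leq|\ip{\mu-\nu}{Eh}|+\xi\leq\eta\Gamma(\Lambda_{\mu,Eh})+\xi\\
&\leq\eta\Gamma(\Lambda_{\mu',h})+2\xi-\eta\|f\|_\lambda/A_N\leq\eta\Gamma(\Lambda_{\mu',h}).
\end{align*}
Therefore $\cR_0$ is closed under moves. Since $\chi$ is convex, a move on a convex combination of pairs is a convex combination of moves, with the same $E$, on these pairs. So $\cR$ is closed under moves too.
\end{proof}

\subsection{Deformation}

\begin{definition}[Distortion]
The set $\cD_k$ of \emph{distortions} consists of the differentiable functions $g$ on $[0,1]$ such that $g(0)=0$, $g(1)=1$, $|g'-1|\leq\delta$, and $g'$ is $(\delta/\lambda)$-Lipschitz.
\end{definition}

Given $\mu\in\Delta(\Omega)$ and $h\in\RR^\Omega$, number the points so that $h_1\geq\dots\geq h_N$. Put $y_l=\mu_1+\dots+\mu_l$ and define
\begin{equation}\label{eq:rho}
\rho_g(\mu,h)=\sum_{l=1}^N\big(g(y_l)-g(y_{l-1})\big)h_l=h_N+\sum_{l<N}(h_l-h_{l+1})g(y_l).
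\end{equation}
We call $g(y_l)-g(y_{l-1})$ the \emph{weight} of $l$. The result depends only on the law of $h$ under $\mu$. As a function of $h$ it is monotone and positively homogeneous, and it commutes with the addition of constants. The function
\[
\phi_\nu(h)=\max\{\rho_g(\mu,h)\mid(\mu,\nu)\in\cR\}
\]
inherits these three properties, and in particular is continuous.

\begin{lemma}\label{lem:phi}
For $g\in\cD_k$ the function $\phi_\nu$ is convex, and $\phi_\nu(Eh)\leq\phi_{\nu E}(h)$ for every elementary matrix $E$.
\end{lemma}

\begin{proof}
Let $[y,y+m]\subseteq[0,1]$, $p\in[0,1]$ and $e=6\delta p(1-p)\chi(m)$. On this interval $g'$ varies by at most $\min(2\delta,\delta m/\lambda)\leq3\delta m/(m+\lambda)$. So at $y+pm$ the function $g$ is at most $e/2$ below its chord. Since $g'\geq1/2$,
\begin{equation}\label{eq:chord}
g(y+pm+e)-g(y)\geq p\big(g(y+m)-g(y)\big).
\end{equation}

Let $E=E_{i,j,p}$, and suppose that $h_i=h_j$ is the only equality between coordinates of $h$. We show that there is $\omega\in\RR^\Omega$ with $(1-p)\omega_i=p\omega_j$ such that
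\begin{equation}\label{eq:subgrad}
\phi_{\nu E}(h+u)\geq\phi_\nu(h)+\ip{\omega}{u}\qquad\text{for all small enough }u.
\end{equation}
Take $\mu$ attaining $\phi_\nu(h)$. Let $W$ be the total weight of $i$ and $j$. Put $\omega_i=pW$ and $\omega_j=(1-p)W$, and let the other coordinates of $\omega$ be the weights of the other points. By symmetry assume $u_i\geq u_j$, and make the move with the largest allowed $e$. This gives a pair $(\mu',\nu E)\in\cR$. In $\rho_g(\mu',h+u)$ the other points keep their weights, and by~\eqref{eq:chord} the weight of $i$ is at least $pW$. Hence $\rho_g(\mu',h+u)\geq\ip{\omega}{h+u}$, which proves~\eqref{eq:subgrad}.

On each cone where the order of the coordinates is fixed, $\phi_\nu$ is a maximum of linear functions, hence convex. At a point with a single equality $h_i=h_j$, choose $p$ so that $\nu E=\nu$. Then~\eqref{eq:subgrad} says that $\phi_\nu$ has a local subgradient there. So $\phi_\nu$ is convex along every line that crosses the hyperplanes $h_i=h_j$ one at a time. These lines are dense, so $\phi_\nu$ is convex.

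For the second statement we may assume by continuity that $\bar h=Eh$ has a single equality. Taking $u=0$ in~\eqref{eq:subgrad} gives $\phi_\nu(\bar h)\leq\phi_{\nu E}(\bar h)$. Now apply~\eqref{eq:subgrad} with $\nu E$ in place of $\nu$. As $E^2=E$, we get a subgradient $\omega$ of the convex function $\phi_{\nu E}$ at $\bar h$. It satisfies $\ip{\omega}{h-\bar h}=0$, so $\phi_{\nu E}(\bar h)\leq\phi_{\nu E}(h)$.
\end{proof}

If $(\mu,\nu)\in\cR$ then $\mu$ and $\nu$ have the same support. So for $\nu\in\Delta(S)$ we can view $\phi_\nu$ as a function on $\RR^S$. Given a body $K$, the function $\max_{\nu\in K}\phi_\nu$ is convex, monotone and positively homogeneous, and it commutes with the addition of constants. It is therefore the support function of a body, which we denote by $\Phi_{k,g}(K)$.

\begin{lemma}\label{lem:operator}
Let $K,K'$ be bodies and $g,\tilde g\in\cD_k$.
\begin{enumerate}
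\item If $K$ is invariant, then so is $\Phi_{k,g}(K)$.
\item $d(\Phi_{k,g}(K),K)\leq2k^{-7}$.
\item $d(\Phi_{k,g}(K),\Phi_{k,\tilde g}(K'))\leq(1+3k^{-7})\,d(K,K')+\|g-\tilde g\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h\in[0,1]^S$ and $\nu\in K$.

(1) Given $a$, choose $M=M_{a,\alpha}$ with $\nu M\in K$. Write $M$ as a product of elementary matrices. Monotonicity and Lemma~\ref{lem:phi} give $\phi_\nu(\Pre_ah)\leq\phi_\nu(Mh)\leq\phi_{\nu M}(h)$. Now use~\eqref{eq:inv}.

(2) For $(\mu,\nu)\in\cR$ we have $d(\mu,\nu)\leq\eta$ and $|\rho_g(\mu,h)-\ip{\mu}{h}|\leq\delta\leq\eta$.

(3) Let $(\mu,\nu)\in\cR$ and let $\nu'\in K'$ be nearest to $\nu$. Choose a stochastic matrix $M$ with $\nu M=\nu'$ that displaces a total $\nu$-mass of $d(\nu,\nu')$. Moves with $e=0$ show that $(\mu M,\nu')\in\cR$. Since $\mu\leq\nu/(1-\eta)$, we have $d(\mu,\mu M)\leq d(\nu,\nu')/(1-\eta)$. By~\eqref{eq:rho},
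\[
\rho_g(\mu,h)\leq\rho_{\tilde g}(\mu M,h)+\tfrac{1+\delta}{1-\eta}\,d(\nu,\nu')+\|g-\tilde g\|_\infty .
\]
The other direction is symmetric.
\end{proof}

\section{Simplification of Invariant Bodies}
\label{sec:simple}

This section proves Theorem~\ref{theo:simple}. We first choose a distortion that makes a body simple at one scale, and then treat all the scales in turn.

\subsection{One Scale}

\begin{lemma}\label{lem:pin}
For every body $K$ and $k\geq2$ there is $g\in\cD_k$ such that $\Phi_{k,g}(K)$ is within $O(2^{-k})$ of a polytope with $k^{O(1)}$ vertices.
\end{lemma}

The idea is to give $g$ small corners at a few points and to make it convex between them. The corners capture the coordinates $y_l$ of a maximizer of~\eqref{eq:rho}, one after the other.

\begin{proof}
Let $D=n-1$. The set $\{\mu\mid(\mu,\nu)\in\cR\text{ for some }\nu\in K\}$ is a body. For each ordering $\sigma$ of $S$, let $P_\sigma\subseteq[0,1]^D$ be its image under the map that takes partial sums in that order. If $h\in[0,1]^S$ is nonincreasing along $\sigma$, with consecutive gaps $\kappa_1,\dots,\kappa_D$, then
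\begin{equation}\label{eq:cone}
c_{\Phi_{k,g}(K)}(h)=\min h+\max_{y\in P_\sigma}\sum_j\kappa_jg(y_j).
\end{equation}

\textbf{Construction.} Put $r_0=\delta$, and for $1\leq\ell\leq D$ put
\[
\delta_\ell=\frac{r_{\ell-1}}{2(k+1)},\qquad r_\ell=\frac12\Big(\frac{\delta_\ell}{4D}\Big)^D.
\]
We define finite sets $\{0,1\}=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_D\subseteq[0,1]$. A \emph{slice of stage $\ell$} is a nonempty set obtained from some $P_\sigma$ by choosing $\ell-1$ coordinates and requiring each of them to be within $\lambda$ of a prescribed point of $Y_{\ell-1}$. The other coordinates are \emph{free}. Slices are compact and convex.

Consider every slice of stage $\ell$, and every vector $\hat q$, indexed by its free coordinates, whose entries are integer powers of $1+r_\ell/2$ in $[\lambda/4,2]$. Choose one point of the slice that maximizes $\sum_j\hat q_jy_j$. The set $Y_\ell$ consists of $Y_{\ell-1}$ and all the coordinates of the chosen points. By induction on $\ell$, both $1/r_\ell$ and $|Y_\ell|$ are $k^{O(1)}$.

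Let $\psi(x)=\sum_{i=0}^k\min(x,2^{-i})$ and
\[
T_\ell(y)=\delta_\ell\,\psi(\mathrm{dist}(y,Y_\ell)),\qquad T=\sum_\ell T_\ell,\qquad g_0(y)=y-T(y).
\]
The function $T_\ell$ is concave between consecutive points of $Y_\ell$. The function $T_{\ell+1}+\dots+T_D$ is $r_\ell$-Lipschitz. In particular $T$ is $\delta$-Lipschitz.

\begin{claim}
Let $Q$ be a slice of stage $\ell$ and $\kappa\in[\lambda,1]^D$. Every maximizer $y$ of $\sum_{j\text{ free}}\kappa_jg_0(y_j)$ on $Q$ has a free coordinate within $\lambda$ of $Y_\ell$.
\end{claim}

Suppose not. In the proof of the claim all indices are free coordinates. Let $G(x)=x-T_1(x)-\dots-T_\ell(x)$, and let $I_j$ be the interval between consecutive points of $Y_\ell$ that contains $y_j$. The function $G$ is convex on $I_j$. It has a supporting line $L_j$ at $y_j$, with slope in $[1-\delta,1+\delta]$, such that
\begin{equation}\label{eq:gain}
G(x)-L_j(x)\geq
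\begin{cases}
\frac{\delta_\ell}2|x-y_j|&\text{if $x$ is an endpoint of }I_j,\\
0&\text{if }x\in I_j,\\
-|x-y_j|&\text{for all }x.
\end{cases}
\end{equation}
To check the first case, let $z=\mathrm{dist}(y_j,Y_\ell)>\lambda$ and use the tangent to $T_\ell$ given by the right derivative $\psi'(z)\geq1$. At the nearer endpoint this tangent has height $\delta_\ell(\psi(z)-z\psi'(z))$. This equals $\delta_\ell\sum\{2^{-i}\mid i\leq k,\ 2^{-i}\leq z\}\geq\delta_\ell z/2$. At the other endpoint $x$ its height is at least $\delta_\ell|x-y_j|$. The function $T_\ell$ vanishes at both endpoints, and $T_1,\dots,T_{\ell-1}$ lie below their tangents.

Let $q_j$ be $\kappa_j$ times the slope of $L_j$. One of the vectors $\hat q$ satisfies $|\hat q_j-q_j|\leq r_\ell\kappa_j$ for all $j$. Let $y+u$ be the maximizer chosen for $Q$ and $\hat q$, and call $v_j=\kappa_j|u_j|$ the \emph{speed} of $j$. Then $\sum_jq_ju_j\geq-r_\ell\sum_jv_j$. Since $y_j+u_j\in Y_\ell$, every speed is positive, and $y_j+tu_j$ reaches an endpoint of $I_j$ at some time $t_j\in(0,1]$.

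Start with an index $j$ of maximal speed $v_{\max}$. As long as some $i$ has $t_i<t_j$ and $v_i>\frac{\delta_\ell}{4D}v_j$, replace $j$ by $i$. There are at most $D-1$ replacements, so at the end $2r_\ell Dv_{\max}\leq\frac{\delta_\ell}4v_j$. Now move from $y$ to $y+t_ju\in Q$. Only coordinates of speed at most $\frac{\delta_\ell}{4D}v_j$ leave their intervals. By~\eqref{eq:gain} and the Lipschitz bound on $T_{\ell+1}+\dots+T_D$, the objective increases by at least
\[
t_j\Big(\frac{\delta_\ell}2v_j-(D-1)\frac{\delta_\ell}{4D}v_j-2r_\ell Dv_{\max}\Big)>0.
\]
This contradiction proves the claim.

\textbf{Conclusion.} Fix $\sigma$ and $\kappa\in[\lambda,1]^D$. Start from the slice $P_\sigma$ and apply the claim $D$ times, each time passing to the slice of the next stage that contains the maximizer. On a slice the coordinates that are not free change $\sum_{j\leq D}\kappa_jg_0(y_j)$ by only $O(\lambda)$. So the maximum of this sum on $P_\sigma$ is attained, up to $O(\lambda)$, at a point whose coordinates are all within $\lambda$ of $Y_D$. The same holds for $\kappa\in[0,1]^D$, as we see by raising the small gaps to $\lambda$.

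Extend $T$ by odd reflection at $0$ and $1$, and let $g(y)$ be $y$ minus the mean of $T$ on $[y-\lambda,y+\lambda]$. We call this \emph{smoothing at scale $\lambda$}. It gives $g\in\cD_k$ with $\|g-g_0\|_\infty\leq\delta\lambda$.

Choose a point of $P_\sigma$ in each box of radius $\lambda$ around a point of $Y_D^D$ that meets $P_\sigma$. Restricting the maximum in~\eqref{eq:cone} to these $k^{O(1)}$ points changes it by $O(\lambda)$. Each of them defines a function of $h$ that is linear and at most $c_{\Phi_{k,g}(K)}$ on the convex set of those $h\in[0,1]^S$ that are nonincreasing along $\sigma$. By the minimax theorem, this function is dominated on that set by $\ip{x}{\cdot}$ for a single $x\in\Phi_{k,g}(K)$. The points $x$, for all $\sigma$, span the required polytope.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:simple}}

Choose $k_0\geq2$ with $\sum_{k\geq k_0}2k^{-7}\leq\epsilon$. Put $K_{k_0-1}=K$ and $K_k=\Phi_{k,g_k}(K_{k-1})$, where $g_k$ is given by Lemma~\ref{lem:pin}. By Lemma~\ref{lem:operator} these bodies are invariant, and they converge to an invariant body $K_\infty$ within $\epsilon$ of $K$.

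To describe $K_\infty$ with precision $2^{-k}$ we describe $K_k$ and the later distortions. These are cheap to describe, because they are functions of one variable. For $j>k$ put $\gamma=2^{-k}j^{-2}$, let $\delta\leq j^{-7}$ be the parameter of $\cD_j$, and let $m=\lceil\delta/\gamma\rceil$. Given $g\in\cD_j$, round the values of $y-g(y)$ at the multiples of $1/m$ down to multiples of $\delta/m$, interpolate linearly, and smooth at scale $2^{-j}$. The result is in $\cD_j$ and within $O(\gamma)$ of $g$. The interpolated function has slopes in $\{-\delta,0,\delta\}$ and vanishes at both ends. So the result belongs to an explicit set $\cD_{j,k}\subseteq\cD_j$ with
\[
\ln|\cD_{j,k}|\leq(m-1)\ln3=O(2^kj^{-5}).
\]

Let $\cN_k$ consist of all the outputs of the following procedure.
\begin{enumerate}
\item Choose a polytope with at most as many vertices as in Lemma~\ref{lem:pin}, all in $\Delta(S)\cap2^{-k}\mathbb Z^S$.
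\item For $j=k+1,\dots,2^k$, choose $g\in\cD_{j,k}$ and replace the current polytope $P$ by the convex hull of the points of $\Delta(S)\cap4^{-k}\mathbb Z^S$ within $n4^{-k}$ of $\Phi_{j,g}(P)$.
\end{enumerate}
Then $\ln|\cN_k|\leq k^{O(1)}+O(\sum_{j>k}2^kj^{-5})=O(2^k/k^4)$.

For $k\geq k_0$, make the choices that approximate $K_k$ and the $g_j$. The initial error, the sum of the errors on the distortions and the sum of the rounding errors are each $O(2^{-k})$. By Lemma~\ref{lem:operator} they are amplified by at most $\prod_{j\geq2}(1+3j^{-7})<2$, and the omitted scales $j>2^k$ contribute $O(2^{-k})$. So some member of $\cN_k$ is within $O(2^{-k})$ of $K_\infty$.

Finally, whether a grid point is within a given distance of $\Phi_{j,g}(P)$ is expressed by a first-order sentence over the reals. To write it, use the explicit definitions of $\Gamma$ and $\cR_0$, and Carath\'eodory's theorem for $\cR$. The sentence has length $2^{O(k)}$ and a bounded number of quantifier alternations. Such sentences are decidable in time exponential in a polynomial of their length~\cite{Re}. Hence $\cN_k$ is computable in time $2^{2^{O(k)}}$. \qed

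\section{Learning an Invariant Body}
\label{sec:learning}

This section proves Theorem~\ref{theo:learn}. The minimizer keeps a tree of candidate descriptions of $K_\infty$, discards those that fail a test of invariance, and steers towards a weighted average of the others. She never knows which candidate is right. The weights ensure that the average travels only a short total distance.

Put $r_k=C2^{-k}$ and fix a large integer $k_1$. For $k\geq k_1$ let $P_k^*\in\cN_k$ be within $r_k$ of $K_\infty$. The only information about $K_\infty$ that the machine receives is $k_1$ and $P^*_{k_1}$.

\subsection{Epochs and Candidates}

For $i\geq1$ put
\[
t_i=2^{2^i},\qquad\gamma_i=\frac{r_{k_1}}{2^it_i},\qquad k(i)=k_1+\lceil2\log_2i\rceil,
\]
and let $t_0=0$. \emph{Epoch $i$} consists of the turns $t$ with $t_{i-1}<t\leq t_i$. We have $\gamma_i\leq r_{k(i)}\leq r_{k_1}/i^2$ and $\sum_it_i\gamma_i=r_{k_1}$. In epoch $i$ we use a rational grid of $t_i^{O(1)}$ points that is $\gamma_i$-dense in $\Delta(S)$.

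The \emph{test} of epoch $i$ on a polytope $P$ starts with the grid points within $2r_{k(i)}$ of $P$. It repeatedly deletes any point from which, for some letter, no rule leads within $2\gamma_i$ of the convex hull of the remaining points. Let $Z$ be the final convex hull. The test succeeds if $Z$ is nonempty and $d(Z,P)\leq2r_{k(i)}$. In that case $Z$ is $2\gamma_i$-invariant.

The test succeeds on $P^*_{k(i)}$. Indeed $K_\infty$ is invariant, so the grid points within $\gamma_i$ of it are never deleted.

A \emph{node of level $k$} is a sequence $u=(P_{k_1},\dots,P_k)$ with $P_{k_1}=P^*_{k_1}$, $P_j\in\cN_j$ and $d(P_j,P_{j+1})\leq2r_j$. Write $P_u$ for its last entry. The nodes form a tree under the prefix order. A node $u$ of level $k(i)$ is \emph{alive} in epoch $i$ if the test of epoch $i$ succeeds on $P_u$ and, when $i>1$, its prefix of level $k(i-1)$ was alive in epoch $i-1$. The prefixes of such nodes are also called alive. The node $(P^*_{k_1},\dots,P^*_{k(i)})$ is always alive, and so is the root.

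\subsection{The Weighted Average}

Put $\beta_j=j^22^{-j}$. For each node $u$ alive in epoch $i$ we define a number $V_i(u)$ and a body $Z_i(u)$. At level $k(i)$, let $V_i(u)=C/k(i)$ and let $Z_i(u)$ be the polytope found by the test. For $u$ of level $j-1<k(i)$, with $v$ ranging over its alive children, let
\[
V_i(u)=\beta_j\ln\sum_ve^{V_i(v)/\beta_j},\quad
p_i(v)=e^{(V_i(v)-V_i(u))/\beta_j},\quad
Z_i(u)=\sum_vp_i(v)Z_i(v).
\]
We have $\beta_j\ln|\cN_j|\leq C/j^2$. So induction towards the root gives, for $u$ of level $j$,
\begin{equation}\label{eq:nodes}
0\leq V_i(u)\leq C/j\qquad\text{and}\qquad d(Z_i(u),P_u)\leq4r_j.
\end{equation}
Let $Z_i$ be the body at the root. It is $2\gamma_i$-invariant, and $d(Z_i,K_\infty)\leq5r_{k_1}$.

\begin{lemma}\label{lem:length}
The sum $L=\sum_id(Z_i,Z_{i+1})$ tends to $0$ as $k_1\to\infty$.
\end{lemma}

\begin{proof}
Fix $i$ and consider the nodes $u$ of level at most $k(i)$ that are alive in epoch $i+1$. They are also alive in epoch $i$. Put $X(u)=V_i(u)-V_{i+1}(u)$. This is nonnegative at level $k(i)$ by~\eqref{eq:nodes}, hence at all levels. We show by induction towards the root that, for $u$ of level $j$,
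\begin{equation}\label{eq:move}
d(Z_i(u),Z_{i+1}(u))\leq8r_{k(i)}+X(u)\sum_{l>j}\frac{16r_l}{\beta_l}.
\end{equation}
At level $k(i)$ this follows from~\eqref{eq:nodes}.

Let $u$ have level $j-1<k(i)$, and let $v$ range over its children alive in epoch $i+1$. We have $p_{i+1}(v)\leq e^{X(u)/\beta_j}p_i(v)$. So the two distributions on the children of $u$ are at distance at most $X(u)/\beta_j$. The bodies attached in epoch $i$ to the children of $u$ are all within $8r_j$ of $P_u$. Hence
\[
d(Z_i(u),Z_{i+1}(u))\leq\frac{16r_j}{\beta_j}X(u)+\sum_vp_{i+1}(v)\,d(Z_i(v),Z_{i+1}(v)).
\]
Also $e^{X(u)/\beta_j}\geq\sum_vp_{i+1}(v)e^{X(v)/\beta_j}$, so Jensen's inequality gives $\sum_vp_{i+1}(v)X(v)\leq X(u)$. This proves~\eqref{eq:move} for $u$.

Now sum~\eqref{eq:move} at the root over all $i$. The terms $X$ telescope, and
\[
L\leq8r_{k_1}\sum_{i\geq1}\frac1{i^2}+\frac C{k_1}\sum_{l>k_1}\frac{16C}{l^2}.\qedhere
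\]
\end{proof}

\subsection{Proof of Theorem~\ref{theo:learn}}

In epoch $i$ the machine computes a rational polytope $\hat Z_i$ within $\gamma_i$ of $Z_i$. To do so it approximates the support function of $Z_i$ from above on a fine grid of $[0,1]^S$, and intersects the resulting half-spaces with $\Delta(S)$.

It keeps an estimate $\nu_t$ of the distribution of the state, starting from $\nu_0=\one_s$. In turn $t$ of epoch $i$, on the letter $a$, it finds by linear programming a rule $\alpha$ that minimizes $d(\nu_{t-1}M_{a,\alpha},\hat Z_i)$. It outputs $\alpha$ and lets $\nu_t$ be a grid point nearest to $\nu_{t-1}M_{a,\alpha}$.

Since $Z_i$ is $2\gamma_i$-invariant, some rule increases the distance to $Z_i$ by at most $2\gamma_i$. Using $\hat Z_i$ costs another $2\gamma_i$, and rounding costs $\gamma_i$. So $d(\nu_t,Z_i)\leq d(\nu_{t-1},Z_i)+5\gamma_i$. Summing over turns and epochs gives
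\[
d(\nu_t,Z_i)\leq d(\one_s,Z_1)+L+5r_{k_1}.
\]
The true distribution differs from $\nu_t$ by at most the sum of the rounding errors, which is at most $r_{k_1}$. Therefore, for every word $w$,
\[
d(\mu^{w,\tau},K_\infty)\leq d(\one_s,K_\infty)+L+16r_{k_1}.
\]
By Lemma~\ref{lem:length}, a large enough $k_1$ gives the bound of the theorem.

It remains to count the time, with the game and $k_1$ fixed. We have $2^{k(i)}=O(i^2)$. So the sets $\cN_j$ and the tree up to level $k(i)$ are built in time $2^{i^{O(1)}}=O(t_i)$. The tests, the polytope $\hat Z_i$ and the rules require $t_i^{O(1)}$ linear programs and numerical evaluations, each of size $t_i^{O(1)}$. In every turn $t$ of epoch $i$ we have $t_i\leq4t^2$. So the machine runs in time polynomial in $t$, even if it recomputes all the earlier turns. \qed

\section{Limits of Computable Strategies}
\label{sec:limits}

Call a strategy of the minimizer \emph{computable} if an algorithm, given a history, approximates the probabilities of her actions to any requested precision. Polynomial-time strategies are computable.

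\subsection{Advice Is Necessary}

\begin{theorem}\label{theo:advice}
No algorithm, given a half-blind game, outputs a program for a computable $\frac1{10}$-optimal strategy of the minimizer.
\end{theorem}

\begin{proof}
From a Turing machine one can compute a probabilistic automaton whose value is at least $9/10$ if the machine halts and at most $1/10$ otherwise~\cite{CL,MHC}. Given a program $x$, build in this way automata $\mathcal A_0,\mathcal A_1$ over one alphabet, such that $\mathcal A_c$ has the large value exactly when $x$ outputs $c$. Let the minimizer choose, in the first turn, the automaton that reads the rest of the word. This game has value at most $1/10$. If $x$ outputs $c$, a $\frac1{10}$-optimal strategy chooses $\mathcal A_c$ with probability at most $2/9$, whatever the first letter. The algorithm would thus separate the programs that output $0$ from those that output $1$. These two sets are recursively inseparable.
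\end{proof}

\subsection{Blindness Is Necessary}

We now allow the states to show a signal to the maximizer. His strategies become finite decision trees that branch on the signals. The minimizer is still perfectly informed, and $\val(\tau)$ and $\val$ are defined as before.

\begin{theorem}\label{theo:signals}
There is a finite game with rational probabilities and one-bit signals such that $\val=1/2$, but $\val(\tau)=1$ for every computable strategy $\tau$.
\end{theorem}

In this game the minimizer must hide a random bit. The maximizer asks her questions, and each wrong answer lets him bias one signal slightly. A computable strategy makes enough mistakes to give the bit away.

To \emph{sample} a word $u=u_1\cdots u_r$ over $\{0,1\}^m$, start a register at $0$ and overwrite it by each letter with probability $1/2$. The final content has mean $x(u)=\sum_i2^{i-r-1}u_i$. Every dyadic point of $[0,1)^m$ has this form.

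\begin{lemma}\label{lem:verifier}
Let $Z$ be finite and let $\cV\subseteq(0,1)^Z$ be a recursively enumerable set of dyadic vectors. From an enumerator of $\cV$ one can compute a probabilistic automaton, with one initial state for each $z\in Z$, such that:
\begin{enumerate}
\item if $\nu\in\Delta(Z)$ and $\ip{\nu}{v}\leq1/2$ for all $v\in\cV$, then every word is accepted from $\nu$ with probability at most $1/4$;
\item given $v\in\cV$ and a rational $\zeta>0$, one can compute a word that is accepted from each $z$ with probability at least $v(z)/2-\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The words $u$ over $\{0,1\}^Z$ with $x(u)\in\cV$ form a recursively enumerable language, so a two-counter machine with one-way input accepts them~\cite{HU}. The automaton reads a sequence of blocks. A block lists the transitions of a purported accepting run, each followed by the counter values before it, in unary. Correctness of a block amounts to a regular condition together with equalities $a_i=b_i$, where $a_i$ is the value of a counter after one transition and $b_i$ is the value listed for the next.

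At the start of each block the automaton chooses mode A or mode B with equal probability. It then tosses coins that show heads with probability $1/8$. For each equality it tosses $a_i+b_i$ coins in mode A. In mode B it tosses $2a_i$ or $2b_i$ coins, according to a fresh fair choice. At most four equalities are in progress at any time, so finitely many states suffice. It also samples coordinate $z$ of the input $u$ of the run.

At the end of the block it halts if the regular condition holds and all coins showed heads. Otherwise it starts afresh on the next block. When it halts, it accepts if and only if the mode is A and the sample is $1$.

Let $p_A$ and $p_B$ be the probabilities of all heads in the two modes. They do not depend on $z$, and $p_B/p_A=\prod_i\frac12(8^{a_i-b_i}+8^{b_i-a_i})$. This ratio is $1$ if all the equalities hold, and exceeds $4$ otherwise. Conditionally on halting in a given block, the automaton therefore accepts with probability $x(u)(z)/2$ if the block is correct, and with probability at most $1/5$ if not. This proves (1). For (2), search for a correct block with $x(u)=v$ and repeat it often enough.
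\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:signals}]
For each $\ell\geq1$, tile $[2^{-\ell},2^{1-\ell}]\times[0,1]^5$ by $2^{5\ell}$ cubes of side $2^{-\ell}$. Call their inscribed open balls the \emph{questions of level $\ell$}. All questions are disjoint. For a question $e$ with centre $x_e$ and radius $r_e$, and for $X,Y\in\{0,1\}^6$, put
\[
f_e(X,Y)=r_e^2-\ip{X-x_e}{Y-x_e}.
\]
Then $|f_e|<8$. If $X$ and $Y$ are independent samples of $u$, then $\EE f_e=r_e^2-|x(u)-x_e|^2$, which is positive only when $x(u)\in e$.

\textbf{The game.} Let $M$ be a program that computes a partial function $\psi$ from questions to $\{0,1\}$. Take the automaton of Lemma~\ref{lem:verifier} for $Z=\{0,1\}^6\times\{0,1\}^6\times\{0,1\}$ and the vectors
\[
v_e(X,Y,b)=\tfrac12+\tfrac1{16}\,[b\neq\psi(e)]\,f_e(X,Y),\qquad e\in\mathrm{dom}\,\psi.
\]
The game $G_M$ starts by drawing a fair bit $\theta$, hidden from the maximizer. It continues in rounds of three steps, whose ends the maximizer marks by special letters.
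\begin{enumerate}
\item The maximizer plays a word $u$, of which two fresh independent samples $X,Y$ are taken. The minimizer answers with a bit $b$, hidden from him.
\item The maximizer plays a word, which the automaton reads from $(X,Y,b)$.
\item The maximizer receives a signal. If $\theta=0$, it is $1$ with probability $1/4$. If $\theta=1$, it is $1$ when the automaton accepts, and otherwise the minimizer chooses it.
\end{enumerate}
At all other times the signal is $0$. Between rounds the maximizer may end the game by guessing $\theta$. A correct guess leads to the final state. A wrong guess or a misplaced letter leads to a sink.

\textbf{The value.} The maximizer obtains $1/2$ by guessing at once. Let the minimizer answer $\psi(e)$ when $x(u)$ lies in a question $e\in\mathrm{dom}\,\psi$, and $0$ otherwise. Then every $v_e$ has expectation at most $1/2$. So the automaton accepts with a probability $q\leq1/4$, determined by the words of the round. After a rejection she chooses the signal $1$ with probability $(1/4-q)/(1-q)$. The signal of each round is then $1$ with probability exactly $1/4$, whatever $\theta$ and the earlier rounds. Hence $\val=1/2$.

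\textbf{The attack.} Assign a program to each level, computably, so that every program is assigned to infinitely many levels. Given $M$ and a level $\ell$, the following procedure treats the assigned program as a strategy $\tau$ in $G_M$. It builds a word with one round for each of the $m=2^{5\ell}$ questions of level $\ell$.

Put $r=2^{-\ell-1}$ and $\zeta=r^2/192$. Expectations are conditional on $\theta=1$. For the next question $e$, append a word $u$ with $x(u)=x_e$. Let $W$ be $1-\zeta$ raised to the number of signals $1$ in the earlier rounds, and put
\[
D_c=\EE\big[W\,[b\neq c]\,f_e(X,Y)\big],\qquad c\in\{0,1\}.
\]
The samples are independent of $W$, so $D_0+D_1=r^2\,\EE W>0$. Search for $c$ with $D_c>\frac13r^2\,\EE W$ and \emph{declare} the value $c$ for $e$. Then wait until $M$ halts on $e$, and complete the round with the word of Lemma~\ref{lem:verifier}(2) for $v_e$ and $\zeta$.

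By Kleene's recursion theorem there is a program $M$ that computes exactly the values declared by this procedure for $M$ itself. Fix this $M$, a computable strategy $\tau$ in $G_M$, and a level assigned to a program for $\tau$. The numbers $D_c$ and $\EE W$ are computable, so every search ends. Every wait ends too, with $\psi(e)=c$. The signal $B$ of the round satisfies
\[
\EE[WB]\geq(\tfrac14-\zeta)\,\EE W+\tfrac1{32}D_c\geq(\tfrac14+\zeta)\,\EE W.
\]
The round multiplies $W$ by $1-\zeta B$. So the total number $H$ of signals $1$ satisfies $\EE(1-\zeta)^H\leq\exp(-m(\zeta/4+\zeta^2))$. Markov's inequality and $-\ln(1-\zeta)\leq\zeta+\zeta^2$ give
\[
\PP\big(H\leq(\tfrac14+\tfrac\zeta2)m\ \big|\ \theta=1\big)\leq e^{-m\zeta^2/8}.
\]
When $\theta=0$, Hoeffding's inequality bounds the probability of the opposite event by $e^{-m\zeta^2/2}$. So the maximizer plays this word and guesses $\theta=1$ exactly when $H>(\frac14+\frac\zeta2)m$. Since $m\zeta^2$ is a positive constant times $2^\ell$, his probability of error tends to $0$ along the levels assigned to $\tau$.
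\end{proof}

\section*{Conclusion}

Against a blind opponent, in a game with rational probabilities, a perfectly informed minimizer may need infinite memory, but polynomial time is always enough to come within $\epsilon$ of the value. Once the opponent receives signals, no Turing machine need be enough. We do not know whether Theorem~\ref{theo:main} extends to parity or long-run average objectives, for which an invariant set of distributions does not by itself give a good strategy.

\end{document}
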